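\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\fs}{f_\rho^*}

\title{Learning Curves of Kernel SGD on the Sphere\\ from One Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much analysis is needed to obtain the learning curves of single-pass stochastic gradient descent (SGD) for dot-product kernels on the sphere. Zhang, Lin, Liu and Fang derived these curves by splitting the error into four processes and controlling them with operator inequalities. We give a short proof of all four of their rate theorems, with the same algorithms and step sizes. By the addition formula for spherical harmonics, the mean squared error in each harmonic degree obeys an exact scalar recursion, and two elementary inductions turn this recursion into the risk bound. The argument needs only finite noise variance and does not distinguish well-specified from misspecified targets. As a byproduct, the guarantees for exponentially decaying step sizes extend to misspecified problems, and the factor $\log^2 d$ in the high-dimensional rate improves to $\log d$, which is sharp for the prescribed step sizes.
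\end{abstract}

\section{Introduction}

Kernel regression on the sphere is a standard model for comparing online and offline learning. When the sample size $n$ grows like $d^\gamma$, kernel ridge regression saturates: for smooth targets and certain $\gamma$, no choice of regularization attains the minimax rate \citep{lu2024saturation}. \citet{zhang2025} showed that single-pass SGD escapes this limitation. Under a source condition of order $s\ge1$, its last iterate with exponentially decaying step sizes attains the minimax rate
\[
d^{-\min\{\gamma-p,\ (p+1)s\}},\qquad p=\Big\lceil\frac{\gamma}{s+1}\Big\rceil-1,
\]
within a factor $\log^2d$. Three companion theorems treat averaged iterates for $s<1$ and the neural tangent kernel (NTK) in fixed dimension.

Their proof takes place in the reproducing kernel Hilbert space (RKHS). It separates bias from variance and then separates each into a population part and a fluctuation. For the decaying schedule this takes ten lemmas. One of the bounds involves the RKHS norm of the target, so the case $s<1$ needs a second analysis, built on results of \citet{dieuleveut2016}.

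We work in $L^2$ and keep the error in one piece. Let $r_{t,k}$ be the mean squared error in harmonic degree $k$ after $t$ steps, and let $R_t$ be the mean prediction error, which is the noise variance plus $\sum_kr_{t,k}$. If degree $k$ has eigenvalue $\mu_k$ and multiplicity $N_k$, then a step of size $\eta_t$ gives exactly
\begin{equation}\label{eq:key}
r_{t,k}=(1-2\eta_t\mu_k)\,r_{t-1,k}+(\eta_t\mu_k)^2N_k\,R_{t-1}.
\end{equation}
This follows by expanding a square, because the degree-$k$ part of $K(\x,\cdot)$ has the same norm for every $\x$. One induction shows that $R_t$ stays bounded. A second, over the stages of the schedule, bounds the accumulated noise. The rates then follow by summing over $k$.

Our contributions are the following.
\begin{itemize}
\item We prove Theorems 1--4 of \citet{zhang2025} from \eqref{eq:key}, with no auxiliary random iterates and no operator inequalities. In high dimension the only outside facts are textbook properties of spherical harmonics; the eigenvalue estimates are proved here too. For the NTK we also quote its known eigenvalue decay.
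\item The same proof covers the decaying schedule for every $s>0$ in high dimension, and for $s\ge1/(d+1)$ in fixed dimension. It loses only one logarithm in high dimension, and \eqref{eq:key} shows that this loss is real.
\end{itemize}

\section{Related Work}

\textbf{Kernel Regression.}
For polynomially decaying eigenvalues, minimax rates go back to \citet{caponnetto2007}, and \citet{dieuleveut2016} showed that averaged SGD attains them over a range of source conditions. For $n\asymp d^\gamma$, the spectrum of dot-product kernels and the behavior of offline methods are studied by \citet{ghorbani2021} and \citet{lu2023,lu2024pinsker,lu2024saturation}. In particular, the order $\mu_k\asymp d^{-k}$ is known from the first two works; Lemma~\ref{lem:eig} only supplies a short derivation. The SGD rates in this regime, and the step sizes that achieve them, are due to \citet{zhang2025}. We know of no other proof of their high-dimensional theorems.

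\textbf{SGD over Linear Model.}
Following second moments along eigendirections is an established technique \citep{varre2021,bordelon2022}. \citet{meterez2025} use it to simplify the analysis of \citet{zou2021} for Gaussian features, and \citet{colomban2026} use it when each sample lies along a single eigenvector. The closest precursor of \eqref{eq:key} is Proposition 2 of \citet{velikanov2023}. For noiseless regression with a translation-invariant kernel on a grid in the torus, it yields an exact recursion of the same form. Identity \eqref{eq:key} is the spherical counterpart, with label noise, and with whole eigenspaces in place of single Fourier modes.

For the decaying schedule, \citet{ge2019} obtain the finite-dimensional minimax rate within one logarithm, and \citet{pan2022} show that this logarithm is necessary on quadratic objectives. \citet{wu2022} give bounds in terms of an effective dimension, and \citet{li2026} remove the logarithm for power-law spectra by changing the schedule. The last two works assume a fourth-moment condition, which implies $\E g(\x)^4\le C(\E g(\x)^2)^2$ for all $g$ in the RKHS. This fails for a kernel such as $e^{\x\cdot\z}$, whose RKHS contains polynomials concentrated on arbitrarily small caps. Those analyses, like the Gaussian ones, therefore do not cover the present setting.

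Two further devices below are borrowed. The factor $(1-\eta_0\kappa^2)^{-1}$ in our risk bound arises by the usual self-bounding argument for SGD \citep{jain2017,zou2021}, and we handle averaging by summing the update, as in \citet{polyak1992}.

\section{Preliminaries}

\textbf{Notations.}
Throughout, $d\ge1$, $n\ge2$, and $\mathbb S^d\subset\mathbb R^{d+1}$ carries the uniform probability measure. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb S^d)$ and $\x\cdot\z$ for the Euclidean inner product. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters in the assumptions and step sizes. They do not depend on $n$ or on the particular data distribution, and they depend on $d$ only in the asymptotic setting, where $d$ is fixed.

\subsection{Regression in RKHS}

Let $(\x,y)\sim\rho$ with $\x$ uniform on $\mathbb S^d$. Put $\fs(\x)=\E[y\mid\x]$ and $\nu^2=\E(y-\fs(\x))^2$. The prediction error of $f\in L^2$ is
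\[
\mathcal E(f)=\E(f(\x)-y)^2=\nu^2+\|f-\fs\|^2,
\]
and the last term is the excess risk. Estimators are built from the functions $K_\x=K(\x,\cdot)$, where $K$ is a continuous positive semidefinite kernel with RKHS $\mathcal H$.

\subsection{Dot-Product Kernels on the Sphere}

We take $K(\x,\z)=\Phi(\x\cdot\z)$ and set $\kappa^2=\Phi(1)>0$. The following facts are classical; see \citet[Chapter 1]{dai2013}. The space $L^2$ is the orthogonal sum of the spaces $V_k$ of homogeneous harmonic polynomials of degree $k\ge0$. Their dimensions are
\[
N_0=1,\qquad N_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}\quad(k\ge1).
\]
Thus $N_k$ is nondecreasing in $k$, $N_k\asymp d^k$ for fixed $k$, and $N_k\asymp(k+1)^{d-1}$ for fixed $d$. The integral operator of $K$ acts on $V_k$ as multiplication by a number $\mu_k\ge0$.

Let $P_k$ be the orthogonal projection onto $V_k$, let $(Y_{k,j})_j$ be an orthonormal basis of $V_k$, and put $Z_{k,\x}=\sum_jY_{k,j}(\x)Y_{k,j}$. By definition, $\E[g(\x)Z_{k,\x}]=P_kg$ for $g\in L^2$. The Funk--Hecke formula, the addition formula and Mercer's theorem give, respectively,
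\begin{equation}\label{eq:harm}
P_kK_\x=\mu_kZ_{k,\x},\qquad
\|Z_{k,\x}\|^2=\sum_jY_{k,j}(\x)^2=N_k,\qquad
\sum_kN_k\mu_k=\kappa^2,
\end{equation}
for every $\x\in\mathbb S^d$.

To define the NTK of an $L$-layer ReLU network, let $\psi_0(t)=1-\arccos(t)/\pi$ and $\psi_1(t)=t\psi_0(t)+\sqrt{1-t^2}/\pi$. Starting from $\chi_1(t)=\Phi_1(t)=t$, set $\chi_\ell=\psi_1\circ\chi_{\ell-1}$ and $\Phi_\ell=\Phi_{\ell-1}\,(\psi_0\circ\chi_{\ell-1})+\chi_\ell$. The NTK has $\Phi=\Phi_L$. For fixed $d$ and $L$, its eigenvalues on $\mathbb S^d$ satisfy
\begin{equation}\label{eq:ntk}
\mu_k\lesssim(k+1)^{-d-1}.
\end{equation}
This is due to \citet[Corollary 3]{bietti2021} for $L\ge3$ and to \citet{bietti2019} for $L=2$. It is trivial for $L=1$.

\section{Setup}

\subsection{SGD for Kernel Regression}

Given independent samples $(\x_t,y_t)\sim\rho$, SGD computes
\begin{equation}\label{eq:sgd}
f_0=0,\qquad f_t=f_{t-1}-\eta_t\big(f_{t-1}(\x_t)-y_t\big)K_{\x_t}\quad(1\le t\le n).
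\end{equation}
We study the same two schedules as \citet{zhang2025}.
\begin{itemize}
\item \textbf{Exponentially Decaying Step Size.} Time is divided into stages of length $m=\lceil n/\log_2n\rceil$, the last possibly incomplete. The step is halved after each stage, so $\eta_t=\eta_02^{1-\lceil t/m\rceil}$. The output is $f_n^{dec}=f_n$.
\item \textbf{Constant Step Size with Averaged Iterates.} Here $\eta_t=\eta_0$, and the output is $f_n^{avg}=\frac1n\sum_{t=0}^{n-1}f_t$.
\end{itemize}
In both cases we require
\begin{equation}\label{eq:stable}
\eta_0\kappa^2\le\theta\quad\text{for a fixed }\theta\in(0,1).
\end{equation}
This matches the cap in \citet{zhang2025}, who bound $\eta_0$ by the reciprocal of a constant chosen strictly above $\Phi(1)$. In our theorems $\eta_0\to0$, so \eqref{eq:stable} eventually holds by itself, except at the endpoint $s=1/(d+1)$ of the asymptotic setting.

\subsection{Assumptions}

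\begin{assumption}[Data Noise]\label{as:noise}
The noise variance satisfies $\nu^2\le\sigma^2$.
\end{assumption}

\begin{remark}
\citet{zhang2025} assume an operator inequality, which says that $\E[(y-\fs(\x))^2g(\x)^2]\le\sigma^2\|g\|^2$ for all $g\in\mathcal H$. It implies Assumption~\ref{as:noise}: choose $k$ with $\mu_k>0$, take $g=Y_{k,j}$, and sum over $j$ using \eqref{eq:harm}.
\end{remark}

\begin{assumption}[Source Condition]\label{as:source}
For a given $s>0$, we have $\|P_k\fs\|^2=\mu_k^sb_k$ for all $k$, where $b_k\ge0$ and $\sum_kb_k\le1$.
\end{assumption}

\begin{remark}
This is the condition $\|\fs\|_{[\mathcal H]^s}\le1$, written degree by degree. It gives $\|\fs\|^2\le\kappa^{2s}$. The problem is well-specified for $s\ge1$ and misspecified for $s<1$.
\end{remark}

The last assumption is used only in high dimension.

\begin{assumption}[Scaling and Kernel]\label{as:kernel}
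For fixed $\gamma,c_1,c_2>0$, we have $c_1d^\gamma<n<c_2d^\gamma$. Moreover $\Phi(t)=\sum_{j\ge0}a_jt^j$ on $[-1,1]$, where the $a_j\ge0$ do not depend on $d$ and $a_j>0$ for $j\le\lfloor\gamma\rfloor$.
\end{assumption}

Under Assumption~\ref{as:kernel}, $p=\lceil\gamma/(s+1)\rceil-1$ denotes the integer with $p(s+1)<\gamma\le(p+1)(s+1)$.

\subsection{Minimax Lower Bound}

For standard Gaussian noise, \citet[Propositions 1 and 2]{zhang2025} record two minimax lower bounds, taken from \citet{lu2024pinsker} and \citet{caponnetto2007}. They have order $d^{-\min\{\gamma-p,(p+1)s\}}$ in high dimension and order $n^{-\beta}$ for the NTK with $L\ge2$ in fixed dimension, where
\[
\beta=\frac{s(d+1)}{s(d+1)+d}.
\]
We use them as benchmarks only; no proof below depends on them.

\section{Main Result}

Each of Theorems~\ref{thm:1}--\ref{thm:4} contains the theorem of \citet{zhang2025} with the same number. The proofs are in Appendices~\ref{app:kernel}--\ref{app:rates}.

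\subsection{Convergence Rates in High-Dimensional Settings}

\begin{theorem}[Exponentially Decaying Step Size]\label{thm:1}
Let Assumptions~\ref{as:noise}--\ref{as:kernel} hold with any $s>0$. Put $\underline a=2^{-p}\min_{k\le p}a_k$ and $c_0=(p+1)s/(c_1\underline a)$. Take $\eta_0\asymp d^{p-\gamma}\log_2n\,\ln d$, with lower implied constant at least $c_0$. Then for all sufficiently large $d$:

(i) If $\gamma\in(ps+p,\ ps+p+s]$, then
\[
\E\|f_n^{dec}-\fs\|^2\lesssim d^{p-\gamma}\ln d.
\]

(ii) If $\gamma\in(ps+p+s,\ (p+1)(s+1)]$, then
\[
\E\|f_n^{dec}-\fs\|^2\lesssim d^{-(p+1)s}.
\]
\end{theorem}

The original theorem assumes $s\ge1$ and has $\log^2d$ in part (i). It writes the step size as $\Theta(d^{p-\gamma}\log_2n\,\ln d)$ and takes the constant sufficiently large in the proof. We have made that constant explicit. Appendix~\ref{app:lower} shows that some lower bound on it is necessary, and that part (i) is sharp when the noise variance is bounded below.

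\begin{theorem}[Averaged Iterates]\label{thm:2}
Let Assumptions~\ref{as:noise}--\ref{as:kernel} hold with $0<s\le1$. Suppose that either
\begin{itemize}
\item[(a)] $\gamma>p+s$ and $\eta_0\asymp d^{p-\gamma+s/2}$, or
\item[(b)] $p=0$ and $\eta_0\asymp d^{-\gamma/2}$.
\end{itemize}
Then for all sufficiently large $d$,
\[
\E\|f_n^{avg}-\fs\|^2\lesssim d^{-\min\{\gamma-p,\ (p+1)s\}}.
\]
\end{theorem}

The inequality $\gamma>p+s$ holds whenever $p\ge1$, and throughout range (ii) of Theorem~\ref{thm:1}. The two options therefore cover every $\gamma>0$ and every step size in the original theorem. The rate is $d^{p-\gamma}$ in range (i) and $d^{-(p+1)s}$ in range (ii), matching the minimax lower bound.

\subsection{Convergence Rates in Asymptotic Settings}

Now $d$ and $L$ are fixed, $K$ is the NTK, and $n$ is sufficiently large. In both theorems the initial step size satisfies \eqref{eq:stable} and
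\begin{equation}\label{eq:eta}
\eta_0\asymp n^{\frac{1-s(d+1)}{s(d+1)+d}}.
\end{equation}

\begin{theorem}[Exponentially Decaying Step Size]\label{thm:3}
If Assumptions~\ref{as:noise} and \ref{as:source} hold with $s\ge\frac1{d+1}$, then
\[
\E\|f_n^{dec}-\fs\|^2\lesssim n^{-\beta}\ln^sn.
\]
\end{theorem}

\begin{theorem}[Averaged Iterates]\label{thm:4}
If Assumptions~\ref{as:noise} and \ref{as:source} hold with $\frac1{d+1}\le s\le2$, then
\[
\E\|f_n^{avg}-\fs\|^2\lesssim n^{-\beta}.
\]
\end{theorem}

The original statements have $s\ge1$ and $\frac1{d+1}\le s\le1$, respectively. For averaging, the range up to $s=2$ goes back to \citet{dieuleveut2016}.

\section{Discussion}

\subsection{Why the Recursion Closes}

Along a single eigenfunction $Y_{k,j}$, the second moment of the SGD update involves $\E[(f(\x)-y)^2Y_{k,j}(\x)^2]$. Bounding this mixed moment is what usually calls for a fourth-moment assumption or for the RKHS norm of the error. On the sphere, all the $Y_{k,j}$ of one degree contract at the same rate, so only the sum over $j$ matters. By the addition formula that sum equals $N_k\mathcal E(f)$.

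This step uses the uniform design and the dot-product form of the kernel, both of which are hypotheses of the four theorems. We do not reprove the auxiliary bound of \citet{zhang2025} for arbitrary bounded kernels, or their lower bound for averaging.

\subsection{Comparison of Two Types of SGD}

Define the effective dimension
\[
D(\tau)=\sum_kN_k\min\{1,(\tau\mu_k)^2\}.
\]
Propositions~\ref{prop:dec} and \ref{prop:avg} below give
\begin{align*}
\E\|f_n^{dec}-\fs\|^2&\lesssim\sup_k\mu_k^se^{-\tau\mu_k}+\frac{D(\tau)}m,&\tau&=m\eta_0,\\
\E\|f_n^{avg}-\fs\|^2&\lesssim\sup_k\frac{\mu_k^s}{\max\{1,(\tau\mu_k)^2\}}+\frac{D(\tau)}n,&\tau&=n\eta_0.
\end{align*}
Both hold for every $s>0$, so on the sphere averaging is not needed to handle misspecification. The decaying schedule forgets the initial error exponentially fast, which is why it does not saturate. In exchange, its noise term has the stage length $m$ in place of $n$, and this costs a logarithm.

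\appendix

\section{Basic Properties of the Dot-Product Kernel}\label{app:kernel}

\begin{lemma}[Eigenvalues]\label{lem:eig}
Under Assumption~\ref{as:kernel}, we have $a_k(d+1)^{-k}\le\mu_k\le\kappa^2/N_k$ for every $k$. Consequently,
\begin{equation}\label{eq:spec}
\min_{k\le p}\mu_k\ge\underline a\,d^{-p},\qquad
\sup_{k>p}\mu_k\lesssim d^{-p-1},\qquad
D(\tau)\lesssim d^p+\tau^2d^{-p-1},
\end{equation}
where $\underline a=2^{-p}\min_{k\le p}a_k>0$.
\end{lemma}

\begin{proof}
The upper bound follows from $\sum_kN_k\mu_k=\kappa^2$. For the lower bound, let $w(\x)=(x_1+\mathrm ix_2)/\sqrt2$ and $h=w^k$. The real and imaginary parts of $h$ lie in $V_k$. Since
\[
\x\cdot\z=w(\x)\overline{w(\z)}+\overline{w(\x)}w(\z)+\sum_{l\ge3}x_lz_l,
\]
each power $(\x\cdot\z)^j$ multiplies out into a sum of terms $\varphi(\x)\overline{\varphi(\z)}$, and for $j=k$ one term has $\varphi=h$. Integrating such a term against $\overline{h(\x)}h(\z)$ gives $|\E[\varphi\bar h]|^2\ge0$. The series for $\Phi$ converges uniformly, so for independent uniform $\x,\z$,
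\[
\mu_k\|h\|^2=\E\big[K(\x,\z)\overline{h(\x)}h(\z)\big]\ge a_k\|h\|^4.
\]
By Jensen's inequality, $\|h\|^2\ge(\E|w|^2)^k=(d+1)^{-k}$, which proves the lower bound.

The first two claims in \eqref{eq:spec} now follow from $d+1\le2d$ and from $N_k\ge N_{p+1}\asymp d^{p+1}$ for $k>p$. The third follows from $D(\tau)\le\sum_{k\le p}N_k+\tau^2\kappa^2\sup_{k>p}\mu_k$.
\end{proof}

\section{General Bound for SGD with Exponentially Decaying Step Sizes}\label{app:dec}

In this appendix and the next, Assumptions~\ref{as:noise} and \ref{as:source} and condition \eqref{eq:stable} are in force. Set
\[
r_{t,k}=\E\|P_k(f_t-\fs)\|^2,\qquad
R_t=\E\,\mathcal E(f_t)=\nu^2+\sum_kr_{t,k},\qquad
M=\frac{\sigma^2+\kappa^{2s}}{1-\theta}.
\]
These are finite because $K$ is bounded and $\E y^2<\infty$. Note that $r_{0,k}=\mu_k^sb_k$ and $R_0\le(1-\theta)M$.

\subsection{The Scalar Recursion}

This subsection applies to any deterministic steps $0\le\eta_t\le\eta_0$. Fix a degree $k$ and abbreviate
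\[
u_t=\eta_t\mu_k\in[0,1],\qquad
g_t=P_k(f_t-\fs),\qquad
\xi_t=\big(f_{t-1}(\x_t)-y_t\big)Z_{k,\x_t}.
\]
Let $\mathcal F_t$ be the $\sigma$-field of the first $t$ samples. Apply $P_k$ to \eqref{eq:sgd}. Since $(\x_t,y_t)$ is independent of $\mathcal F_{t-1}$, the properties of $Z_{k,\x}$ give
\begin{equation}\label{eq:step}
g_t=g_{t-1}-u_t\xi_t,\qquad
\E[\xi_t\mid\mathcal F_{t-1}]=g_{t-1},\qquad
\E\|\xi_t\|^2=N_kR_{t-1}.
\end{equation}
Expanding $\E\|g_t\|^2$ yields $r_{t,k}=(1-2u_t)r_{t-1,k}+u_t^2N_kR_{t-1}$, which is \eqref{eq:key}.

\begin{lemma}[Bounded Risk]\label{lem:risk}
Define $v_{0,k}=0$ and $v_{t,k}=(1-u_t)v_{t-1,k}+u_t^2$. Then for all $t$ and $k$,
\[
r_{t,k}\le r_{0,k}\prod_{j=1}^t(1-u_j)+MN_kv_{t,k}
\qquad\text{and}\qquad R_t\le M.
\]
\end{lemma}

\begin{proof}
Since $v_{t,k}$ is a convex combination of $v_{t-1,k}$ and $u_t$, we always have $v_{t,k}\le\eta_0\mu_k$. Both claims hold at $t=0$. If they hold at $t-1$, then \eqref{eq:key} gives $r_{t,k}\le(1-u_t)r_{t-1,k}+MN_ku_t^2$, which proves the first claim at $t$. Summing that claim over $k$ gives
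\[
R_t\le R_0+M\eta_0\sum_kN_k\mu_k\le(1-\theta)M+\theta M=M.\qedhere
\]
\end{proof}

\subsection{Analysis of the Decaying Schedule}

\begin{proposition}[Upper Bound for the Decaying Schedule]\label{prop:dec}
With $\tau=m\eta_0$,
\[
\E\|f_n^{dec}-\fs\|^2\le\sup_k\mu_k^se^{-\tau\mu_k}+\frac{17M}{m}D(\tau).
\]
\end{proposition}

\begin{proof}
The first stage alone gives $\prod_{j\le n}(1-u_j)\le e^{-\tau\mu_k}$. Also $v_{n,k}\le\sum_tu_t^2\le2(\tau\mu_k)^2/m$. By Lemma~\ref{lem:risk} and $\sum_kb_k\le1$, it remains to show that $v_{n,k}\le17/m$.

During a stage with $u_t=u$, each step multiplies $v-u$ by $1-u$. We claim that every stage is entered with $v\le2u+1/m$. This is true of the first stage. If it is true of some stage, then after its $m$ steps
\[
v-u\le(1-u)^m\,\frac{1+mu}{m}\le\frac{(1-u)^m(1+u)^m}{m}\le\frac1m.
\]
This is the claim for the next stage, in which $u$ is halved.

In the last stage, complete or not, $v-u$ therefore stays at most $u+1/m$. Hence $v_{n,k}\le2u_n+1/m$. Finally, with $q=\log_2n$, we have $n/m\ge q/(1+q/n)\ge q-q^2/n\ge q-2$. Thus $u_n\le2^{1-n/m}\le8/n\le8/m$.
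\end{proof}

\section{General Bound for SGD with Averaged Iterates}\label{app:avg}

\begin{proposition}[Upper Bound for Averaged Iterates]\label{prop:avg}
With $\tau=n\eta_0$,
\[
\E\|f_n^{avg}-\fs\|^2\le9\sup_k\frac{\mu_k^s}{\max\{1,(\tau\mu_k)^2\}}+\frac{9M}{n}D(\tau).
\]
\end{proposition}

\begin{proof}
Fix $k$, and put $u=\eta_0\mu_k$, $\bar g=\frac1n\sum_{t=0}^{n-1}g_t$ and $B=r_{0,k}+nu^2MN_k$. Since $v_{t,k}\le tu^2$, Lemma~\ref{lem:risk} gives $\E\|g_t\|^2\le B$ for $t\le n$. By convexity, $\E\|\bar g\|^2\le B$.

Summing the first identity in \eqref{eq:step} over $t$ gives
\[
nu\,\bar g=g_0-g_n-u\sum_{t=1}^n(\xi_t-g_{t-1}).
\]
By \eqref{eq:step}, the $\xi_t-g_{t-1}$ are martingale differences with second moments at most $MN_k$. Each of the three terms on the right thus has second moment at most $B$, so $(nu)^2\E\|\bar g\|^2\le9B$. As $nu=\tau\mu_k$, the two bounds combine to
\[
\E\|\bar g\|^2\le\frac{9B}{\max\{1,(\tau\mu_k)^2\}}
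=\frac{9\mu_k^sb_k}{\max\{1,(\tau\mu_k)^2\}}+\frac{9MN_k}{n}\min\{1,(\tau\mu_k)^2\}.
\]
Summing over $k$ completes the proof.
\end{proof}

\section{Proof of Optimal Rate}\label{app:rates}

\subsection{High-Dimensional Setting}

In both theorems $\eta_0\to0$, so \eqref{eq:stable} holds with $\theta=1/2$ for large $d$.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Here $m\asymp d^\gamma/\ln d$ and $\tau=m\eta_0\asymp d^p\ln d$, with $\tau\ge c_0c_1d^p\ln d$. We apply \eqref{eq:spec}. For $k\le p$, it gives $\tau\mu_k\ge(p+1)s\ln d$, so $\mu_k^se^{-\tau\mu_k}\le\kappa^{2s}d^{-(p+1)s}$. For $k>p$, it gives $\mu_k^s\lesssim d^{-(p+1)s}$. It also gives $D(\tau)\lesssim d^p+d^{p-1}\ln^2d\lesssim d^p$. By Proposition~\ref{prop:dec},
\[
\E\|f_n^{dec}-\fs\|^2\lesssim d^{-(p+1)s}+d^{p-\gamma}\ln d.
\]
In case (i) we have $\gamma-p\le(p+1)s$, and the second term dominates. In case (ii) we have $\gamma-p>(p+1)s$, and the first term dominates.
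\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
In Proposition~\ref{prop:avg}, bound the expression under the supremum by $\mu_k^{s-2}\tau^{-2}$ for $k\le p$ and by $\mu_k^s$ for $k>p$. With \eqref{eq:spec}, this gives
\[
\E\|f_n^{avg}-\fs\|^2\lesssim d^{p(2-s)}\tau^{-2}+d^{-(p+1)s}+d^{p-\gamma}+\tau^2d^{-p-1-\gamma}.
\]
In case (a), $\tau\asymp d^{p+s/2}$, so the first and last terms have orders $d^{-(p+1)s}$ and $d^{p-\gamma+s-1}$. In case (b), $p=0$ and $\tau\asymp d^{\gamma/2}$, so they have orders $d^{-\gamma}$ and $d^{-1}$. Since $s\le1$, the two middle terms dominate in both cases.
\end{proof}

\subsection{Asymptotic Setting}

\begin{proof}[Proof of Theorems~\ref{thm:3} and \ref{thm:4}]
For $\tau\ge1$, put $J=\tau^{1/(d+1)}$. By \eqref{eq:ntk} and $N_k\lesssim(k+1)^{d-1}$,
\[
D(\tau)\lesssim\sum_{1\le j\le J}j^{d-1}+\tau^2\sum_{j>J}j^{-d-3}\lesssim\tau^{d/(d+1)}.
\]
The step size \eqref{eq:eta} satisfies $n\eta_0\asymp n^{\beta/s}$, and hence
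\[
(n\eta_0)^{-s}\asymp\frac{(n\eta_0)^{d/(d+1)}}{n}\asymp n^{-\beta}.
\]

For the decaying schedule, $m\asymp n/\ln n$ and $\tau\asymp n\eta_0/\ln n\to\infty$. Since $\mu^se^{-\tau\mu}\le(s/e)^s\tau^{-s}$ for all $\mu\ge0$, Proposition~\ref{prop:dec} gives
\[
\E\|f_n^{dec}-\fs\|^2\lesssim\tau^{-s}+\frac{\tau^{d/(d+1)}}m
\asymp n^{-\beta}\big((\ln n)^s+(\ln n)^{1/(d+1)}\big).
\]
As $s\ge1/(d+1)$, this proves Theorem~\ref{thm:3}.

For averaging, $\tau=n\eta_0$, and $\max\{1,(\tau\mu)^2\}\ge(\tau\mu)^s$ because $s\le2$. Proposition~\ref{prop:avg} then bounds the excess risk by a constant times $\tau^{-s}+\tau^{d/(d+1)}/n\asymp n^{-\beta}$. This proves Theorem~\ref{thm:4}.
\end{proof}

\section{Lower Bound of SGD with Exponentially Decaying Step Sizes}\label{app:lower}

This appendix is not needed for Theorems~\ref{thm:1}--\ref{thm:4}. It justifies the two sharpness claims made after Theorem~\ref{thm:1}. The logarithmic loss is the one found by \citet{pan2022} for quadratic objectives.

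\begin{proposition}
Let Assumptions~\ref{as:noise}--\ref{as:kernel} hold, let $\eta_0\asymp d^{p-\gamma}\log_2n\,\ln d$ with arbitrary positive constants, and put $\tau=m\eta_0$. For all sufficiently large $d$,
\[
\E\|f_n^{dec}-\fs\|^2\ge e^{-8\tau\mu_p}\|P_p\fs\|^2+\frac{\nu^2N_p}{4e^8m}.
\]
\end{proposition}

\begin{proof}
For large $d$ we have $u_t=\eta_t\mu_p\le1/4$, so $1-2u_t\ge e^{-4u_t}$. Unrolling \eqref{eq:key} with $R_{t-1}\ge\nu^2$ gives
\[
r_{n,p}\ge r_{0,p}\,e^{-4\sum_ju_j}+\nu^2N_p\sum_{t=1}^nu_t^2\,e^{-4\sum_{j>t}u_j}.
\]
For the first term, use $\sum_ju_j\le2\tau\mu_p$. For the second, Lemma~\ref{lem:eig} gives $\mu_p\asymp d^{-p}$, so $mu_1\asymp\ln d$. After $O(\ln\ln d)$ halvings there is therefore a stage with $1/2<mu\le1$. This stage is complete, since $n/m\asymp\ln d$. From its start onward, the $u_j$ sum to at most $2$. Its $m$ steps thus contribute at least $mu^2e^{-8}\ge e^{-8}/(4m)$ to the sum over $t$.
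\end{proof}

The second term has order $\nu^2d^{p-\gamma}\ln d$. So when $\nu^2\gtrsim1$, Theorem~\ref{thm:1}(i) gives the exact order of the excess risk for every admissible target. Next, take $\eta_0=c\,d^{p-\gamma}\log_2n\,\ln d$ and $\fs=\mu_p^{s/2}Y_{p,1}$. The first term is then at least a constant times $d^{-ps-Cc}$, with $C$ independent of $c$ and $d$. Hence the conclusion of Theorem~\ref{thm:1}(ii) fails when $c<s/C$.

\end{document}
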